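\documentclass[12pt,reqno]{amsart}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumerate}
\usepackage[boxed,noline,linesnumbered]{algorithm2e}
\usepackage[authoryear]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nm}[1]{\|#1\|}
\newcommand{\T}{^{\top}}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator*{\argmin}{arg\,min}

\title{Self-tuned matrix stepsizes and polylogarithmic complexity of a restarted primal-dual block-coordinate method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This note studies the randomized block-coordinate Chambolle--Pock algorithm for minimizing a separable convex function under $m$ linear constraints. We add proximal terms to the algorithm, restart it, and replace its scalar dual stepsize by an $m\times m$ matrix computed from past displacements. Block minimizations in the resulting metrics are assumed exact. If the objective is strongly convex and a Lagrange multiplier exists, the restart points converge geometrically with a ratio that depends on $m$ alone, and accuracy $\varepsilon$ is reached after $O(m^{3/2}\log^2(1/\varepsilon))$ epochs in expectation. The number of blocks and the magnitudes of the data enter only through logarithms. No smoothness, error bound or condition number is involved. After regularization, the same bound holds for any closed convex separable objective that is bounded below and finite at some least-squares solution of the constraints, with or without a multiplier. In contrast, any prescribed sequence of scalar or matrix stepsizes leaves a worst-case squared error of order at least $k^{-3}$ after $k$ block updates, already on strongly convex problems with two blocks and two constraints.
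\end{abstract}

\maketitle

\section{Introduction}

A group of $p$ agents, coupled by $m$ linear constraints, must solve
\begin{equation}\label{P}\tag{P}
\min_{x\in\R^n}\ G(x)=\sum_{i=1}^p G_i(x_i)\quad\text{subject to}\quad Ax=\sum_{i=1}^pA_ix_i=b .
\end{equation}
Agent $i$ owns the variable $x_i\in\R^{n_i}$, the matrix $A_i\in\R^{m\times n_i}$, and the proper closed convex function $G_i$. When the linear system may be inconsistent, \eqref{P} is replaced by
\begin{equation}\label{Pp}\tag{P'}
\min_{x\in\R^n}\ G(x)\quad\text{subject to}\quad x\in\argmin f,\qquad f(x)=\tfrac12\nm{Ax-b}^2 .
\end{equation}

\citet{malitsky} showed that the primal-dual algorithm of \citet{cp} solves \eqref{Pp}, and \citet{luke} derived a randomized version that updates one agent at a time. \citet{staudigl} and \citet{bilenne} extended it to composite objectives and general samplings. Our starting point is the question, studied in the last of these papers, of how much can be gained from the choice of stepsizes and matrix preconditioners. The rates obtained there are sublinear. For instance, $\nm{x^k-x^*}=O(1/k)$ when $G$ is strongly convex and a multiplier exists.

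Faster rates are known under further assumptions. Error bounds give linear convergence, with a ratio that depends on the instance \citep{alacaoglu,restarts}. For linear programs, the first-order method of \citet{cole} is polylogarithmic in the accuracy and polynomial in the circuit imbalance of $A$. Variable metrics have been analyzed under summability conditions on their changes \citep{combettes}, taken from the central path of a conic program \citep{xiong}, and learned by online optimization \citep{udell}.

In this note we show that a matrix stepsize, tuned by the algorithm itself, gives polylogarithmic complexity without any such assumption. The algorithm accumulates the outer products of its primal displacements in a matrix $U$ and those of its dual displacements in a matrix $V$. Its stepsize is based on the positive definite solution of
\[
\sigma U\sigma=V .
\]
For strongly convex problems with a multiplier, the error bound shrinks by a constant factor every $O(m)$ restarts, and accuracy $\varepsilon$ costs $O(m^{3/2}\log^2(1/\varepsilon))$ epochs in expectation (Theorem~\ref{thm:main}). Everything other than $m$ enters through logarithms. Regularization extends this bound to \eqref{Pp} whenever $G$ is bounded below and finite at some minimizer of $f$ (Theorem~\ref{thm:general}). No prescribed parametrization can do as well, even for $m=p=2$ (Theorem~\ref{thm:lower}). To our knowledge, no bound of this kind was available for a splitting method of Chambolle--Pock or ADMM type on general convex problems.

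The proof rests on one observation. If a proximal step moves far compared with the residual, then its \emph{primal} displacement is almost orthogonal to the \emph{dual} error, and its dual displacement is almost orthogonal to the primal error. These displacements can therefore be added to the metrics at almost no cost in distance to the solution. The equation $\sigma U\sigma=V$ ensures that doing so doubles $\det U\det V$, which cannot happen many times unless the residual is small.

Several ingredients are borrowed. Each restart approximates a step of the proximal method of multipliers \citep{rockafellar}, under a relative error test as in \citet{solodov}. The regularization is proportional to the residual, as in \citet{yamashita}, and serious and null steps come from bundle methods \citep{hul}. The scalar version of our stepsize equation is the basis of the primal weight rule of \citet{pdlp}, and an equation of the same matrix form defines the preconditioner of \citet{li}. Determinant arguments go back to the ellipsoid method \citep{ny}, and were combined with first-order steps for conic feasibility by \citet{chubanov} and \citet{dadush}.

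The results have two limitations. First, the block minimizations are exact, include any smooth part of $G_i$, and use dense metrics. They are explicit for linear programs with scalar blocks, but are in general harder than Euclidean proximal steps. Second, we do not improve on the oracle complexity of cutting-plane methods. Applied to the dual problem, the ellipsoid method takes $O(m^2\log(1/\varepsilon))$ epochs and the method of \citet{vaidya} takes $O(m\log(1/\varepsilon))$, up to logarithms of the data. Our contribution is to bring a splitting method into this complexity class.

\subsection*{Notation}
We write $\nm{\cdot}$ for the Euclidean norm and the induced operator norm, $\nm{v}_M^2=\ip{Mv}{v}$ for $M\succeq0$, and $\prox^M_g(v)=\argmin_x\{g(x)+\frac12\nm{x-v}_M^2\}$ for $M\succ0$. The Lagrangian of \eqref{P} is $L(x,y)=G(x)+\ip{y}{Ax-b}$. An \emph{epoch} consists of $p$ block minimizations. All constants hidden in $O(\cdot)$ in the theorems and proofs are absolute.

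\section{Algorithm and main results}

We begin with the strongly convex case, to which the general case will be reduced.

\begin{assumption}\label{ass}
\begin{enumerate}[(i)]
\item For $i=1,\dots,p$, the function $G_i-\frac12\nm{\cdot}^2_{\Upsilon_i}$ is proper, closed and convex for some $\Upsilon_i\succ0$. We write $\Upsilon=\diag(\Upsilon_1,\dots,\Upsilon_p)$.
\item There is a pair $(x^*,y^*)$ with $Ax^*=b$ and $-A\T y^*\in\partial G(x^*)$.
\end{enumerate}
\end{assumption}

The algorithm does not use $\Upsilon$. A triple $(x,y,\eta)$, with $y,\eta_1,\dots,\eta_p\in\R^m$, is called \emph{admissible} if
\[
A_i\T(\eta_i-y)\in\partial G_i(x_i),\qquad i=1,\dots,p .
\]
In other words, $x_i$ is the best response of agent $i$ to the price $y-\eta_i$. The \emph{position} and the \emph{residual} of the triple are the vectors of $\R^{m(p+1)}$
\[
z=(a_1,\dots,a_p,y)\ \text{ with }a_i=A_ix_i,\qquad r=(\eta_1,\dots,\eta_p,\,b-Ax).
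\]
Bars, hats and stars carry over from a triple to its position and residual. The triple $(x^*,y^*,0)$ is admissible, with $r^*=0$.

Between restarts we keep an admissible triple $(\bar x,\bar y,\bar\eta)$, two $m\times m$ matrices $U,V\succeq I$, and a radius $R>0$. They determine the parameters
\begin{equation}\label{params}
\begin{gathered}
S=\diag(V,\dots,V,U),\qquad \nu=\nm{\bar r}_{S^{-1}},\qquad \mu=\frac{\nu}{16R},\qquad \lambda=3\cdot10^4\sqrt m,\\
\sigma=U^{-1/2}(U^{1/2}VU^{1/2})^{1/2}U^{-1/2},\qquad H=\diag(\sigma,\dots,\sigma,\sigma^{-1}),\\
W=\lambda^{-1}H+\mu S=:\diag(W_a,\dots,W_a,W_y),\qquad \Sigma=(\lambda W_y)^{-1}.
\end{gathered}
\end{equation}
The constants are chosen for ease of proof and are not meant for practical use. One run of the primal-dual method is given in Algorithm~\ref{alg:inner}, where
\begin{align}
\hat x^k_i&=\argmin_{x_i}\Big\{G_i(x_i)+\ip{y^k}{A_ix_i}+\nm{A_i(x_i-x_i^k)}^2_\Sigma+\tfrac12\nm{A_i(x_i-\bar x_i)}^2_{W_a}\Big\},\label{block}\\
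\hat\eta_i^k&=-2\Sigma A_i(\hat x^k_i-x_i^k)-W_aA_i(\hat x_i^k-\bar x_i).\label{eta}
\end{align}
By the optimality condition of \eqref{block}, the triple $(\hat x^k,y^k,\hat\eta^k)$ is admissible. Its position and residual are denoted by $\hat z^k$ and $\hat r^k$.

\begin{algorithm}
\caption{Primal-dual block-coordinate descent with a matrix stepsize}\label{alg:inner}
\DontPrintSemicolon
$x^0=\bar x$, \ $w^0=\bar y$\;
\For{$k=0,1,2,\dots$}{
$y^k=\big(p\lambda w^k+\lambda\Sigma(Ax^k-b)+\bar y\big)/(p\lambda+1)$\;
\If{$p$ divides $k$ and $\nm{\hat r^k+W(\hat z^k-\bar z)}_{S^{-1}}\le\nu/32$}{\Return $(\hat x,\hat y,\hat\eta)=(\hat x^k,y^k,\hat\eta^k)$}
draw $i$ uniformly from $\{1,\dots,p\}$, independently of the past\;
$x_i^{k+1}=\hat x_i^k$, \ and $x_l^{k+1}=x_l^k$ for $l\ne i$\;
$w^{k+1}=y^k+\Sigma A(x^{k+1}-x^k)$\;
}
\end{algorithm}

An iteration solves \eqref{block} for the sampled agent only, and the test costs one more epoch every $p$ iterations. Without the two proximal terms centered at $\bar x$ and $\bar y$, the dual recursion would read
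\[
y^{k+1}=y^k+\Sigma A(x^{k+1}-x^k)+\tfrac1p\Sigma(Ax^{k+1}-b).
\]
This is the method of \citet{luke} and \citet{bilenne} under uniform serial sampling, with dual stepsize $\Sigma/p$ and primal preconditioners $2A_i\T\Sigma A_i$.

\subsection*{Self-tuned stepsizes}
Algorithm~\ref{alg:outer} manages the restarts. A short displacement is accepted, and a long one is used to update the stepsize.

\begin{algorithm}
\caption{Restarts and stepsize update}\label{alg:outer}
\DontPrintSemicolon
$\bar x=\argmin G$, \ $\bar y=0$, \ $\bar\eta=0$, \ $U=V=I$, \ $R=\max\{1,\nm{A\bar x-b}\}$\;
\For{$j=0,1,2,\dots$}{
compute \eqref{params} and stop if $\nu=0$\;
run Algorithm~\ref{alg:inner} and set $d=(d_1,\dots,d_p,d_y)=\hat z-\bar z$\;
$\omega=\big(\sum_{i=1}^p\nm{d_i}^2_{U^{-1}}+\nm{d_y}^2_{V^{-1}}\big)^{1/2}$\;
\eIf{$\omega\le\lambda\nu/32$}{
\emph{serious step:} \ $(\bar x,\bar y,\bar\eta)\leftarrow(\hat x,\hat y,\hat\eta)$, \ $R\leftarrow2R$\;
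}{
\emph{null step:} \ $U\leftarrow U+\omega^{-2}\sum_{i=1}^pd_id_i\T$, \ $V\leftarrow V+\omega^{-2}d_yd_y\T$\;
}
}
\end{algorithm}

An index $j$ denotes the value of a quantity at the start of restart $j$. Let $s_j$ and $n_j$ be the numbers of serious and null steps taken so far, so that $s_j+n_j=j$. Define
\[
\Gamma_j=\nu_jR_j\,e^{n_j/(200m)},\qquad \theta_0=\max\{2,\nm{\bar z^0-z^*}/R_0\},\qquad C_0=R_0^2\theta_0^4 .
\]
The quantity $\Gamma_j$ is observable and serves as a stopping criterion.

\begin{theorem}[Strong convexity]\label{thm:main}
Under Assumption~\ref{ass}, every run of Algorithm~\ref{alg:inner} terminates almost surely, and Algorithm~\ref{alg:outer} has the following properties.
\begin{enumerate}[(i)]
\item At every restart $j$,
\[
\max\big\{\nm{\bar x^j-x^*}^2_\Upsilon,\ L(\bar x^j,y^*)-G(x^*)\big\}\le\theta_0\Gamma_j,\qquad \Gamma_j\le C_0\,e^{-j/(40m)} .
\]
\item Let $\varepsilon\in(0,1]$ and $\ell=\log(C_0/\varepsilon)$. The expected number of epochs before $\Gamma_j\le\varepsilon$ first holds is
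\[
O\big(m^{3/2}\,\ell\,(\ell+\log(mp))\big).
\]
\end{enumerate}
\end{theorem}

Since $Ax^*=b$, part (i) also gives geometric decay of $\nm{A\bar x^j-b}$ and $|G(\bar x^j)-G(x^*)|$. The constants $\Upsilon$, $\nm A$ and $\nm{y^*}$ appear only in the prefactors. This is what allows us to remove Assumption~\ref{ass} by a very small regularization.

\begin{theorem}[Without strong convexity or a multiplier]\label{thm:general}
Let $G_1,\dots,G_p$ be proper, closed and convex, let $\tilde x\in\dom G\cap\argmin f$, and let $M\ge2$ satisfy
\[
\max\{\nm A,\ \nm b,\ \nm{\tilde x},\ G(\tilde x)-\inf G\}\le M .
\]
With $\delta=M^{-4}$, apply Algorithm~\ref{alg:outer} to the $(p+1)$-agent problem
\begin{equation}\label{reg}
\min_{x,\,v}\ G(x)+\frac\delta2\nm x^2+\frac1{2\delta}\nm v^2\quad\text{subject to}\quad Ax-v=b,
\end{equation}
and stop as soon as $\Gamma_j\le M^{-40}$. The expected number of epochs is $O(m^{3/2}\log M\,\log(mpM))$, and the $x$-part of the output satisfies
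\[
G(x)\le G(\tilde x)+1/M,\qquad f(x)\le\min f+1/M .
\]
\end{theorem}

One may take for $\tilde x$ any solution of \eqref{Pp}. The solution set need not be bounded, and $Ax=b$ need not be consistent.

\subsection*{Prescribed stepsizes}
We call a method \emph{prescribed} if it evaluates maps $\prox^{M_t}_{G_{i_t}}$, $t=1,\dots,k$, at affine functions of the earlier answers, and returns an affine function of all the answers. The agents $i_t$, the matrices $M_t\succ0$ and the affine functions may be random and may depend on $A$, $b$ and $k$, but not on $G$. This class contains the proximal form of the algorithm of \citet{bilenne} with any sampling and any predetermined sequence of scalar or matrix stepsizes. It also allows momentum, averaging and scheduled restarts.

\begin{theorem}[Prescribed stepsizes]\label{thm:lower}
For every $k\ge1$ there is a finite family of instances of \eqref{P} with $m=p=2$, $A_1=A_2=I$ and a common $b$, all satisfying Assumption~\ref{ass} with $\Upsilon=I/2$, $\argmin G=\{0\}$, $\nm{x^*}\le1$ and $\nm{y^*}\le3$, such that the following holds. For every prescribed method with $k$ evaluations, there is an instance in the family on which the output $x$ satisfies
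\[
\E\nm{x-x^*}^2\ge\frac1{400\,(4k+2)^3}.
\]
\end{theorem}

On these instances $C_0$ is bounded by an absolute constant, so Algorithm~\ref{alg:outer} reaches accuracy $\varepsilon$ with $O(\log^2(1/\varepsilon))$ block minimizations in expectation.

\section{Convergence analysis}

Assumption~\ref{ass} is in force in this section and the next. We consider a single restart with $\nu>0$ and drop the index $j$.

\subsection{Interpretation as a proximal point algorithm}

For any two admissible triples,
\begin{equation}\label{mono}
\ip{r-r'}{z-z'}=\sum_{i=1}^p\ip{(\eta_i-y)-(\eta_i'-y')}{a_i-a_i'}\ \ge\ \nm{x-x'}^2_\Upsilon\ \ge\ 0 .
\end{equation}
Thus positions and residuals form the graph of a monotone operator. Let $x^\circ$ be the minimizer of the strongly convex function
\[
G(x)+\tfrac12\sum_{i}\nm{A_i(x_i-\bar x_i)}^2_{W_a}+\ip{\bar y}{Ax-b}+\tfrac12\nm{Ax-b}^2_{W_y^{-1}},
\]
and set $y^\circ=\bar y+W_y^{-1}(Ax^\circ-b)$ and $\eta_i^\circ=-W_aA_i(x_i^\circ-\bar x_i)$. This triple is admissible and satisfies
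\[
r^\circ+W(z^\circ-\bar z)=0 .
\]
So $z^\circ$ is the proximal step from $\bar z$ in the metric $W$, and Algorithm~\ref{alg:inner} stops when this equation holds approximately.

Let $N=\diag(\Sigma,\dots,\Sigma,\Sigma^{-1})$. Since $\Sigma^{-1}=\sigma^{-1}+\lambda\mu U$, we have $\Sigma\preceq\sigma$ and hence $W\succeq N/\lambda$. For an admissible triple with defect $e=r+W(z-\bar z)$, inequality \eqref{mono} then gives
\begin{equation}\label{strong}
\ip{e}{z-z^\circ}=\ip{r-r^\circ}{z-z^\circ}+\nm{z-z^\circ}_W^2\ \ge\ \lambda^{-1}\nm{z-z^\circ}^2_N .
\end{equation}

\subsection{Block-coordinate sampling}

The next lemma is a matrix form of the linear convergence of stochastic primal-dual methods on strongly convex-concave problems; compare \citet{spdc}.

\begin{lemma}[Cost of a run]\label{lem:inner}
If $\alpha N\preceq S\preceq\kappa\alpha N$ for some $\alpha>0$ and $\kappa\ge1$, then Algorithm~\ref{alg:inner} terminates after $O(\lambda\log(p\lambda\kappa))$ epochs in expectation.
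\end{lemma}

\begin{proof}
Let the iterations continue regardless of the test, and let $\E_k$ denote expectation conditional on the first $k$ draws. Put
\[
\Delta_i=A_i(\hat x_i^k-x_i^k),\qquad q=Ax^k-b-W_y(y^k-\bar y).
\]
Because $\Sigma W_y=I/\lambda$, the formula for $y^k$ is equivalent to $y^k=w^k+\Sigma q/p$. By \eqref{eta}, the defect $e^k=\hat r^k+W(\hat z^k-\bar z)$ equals
\[
e^k=\Big(-2\Sigma\Delta_1,\dots,-2\Sigma\Delta_p,\ -q-\sum_i\Delta_i\Big).
\]
Define
\[
D_k=2\sum_i\nm{A_ix_i^k-a_i^\circ}^2_\Sigma+\nm{w^k-y^\circ}^2_{\Sigma^{-1}},\qquad
Q_k=\frac1p\sum_i\nm{\Delta_i}_\Sigma^2+\frac1{p^2}\nm q_\Sigma^2 .
\]
Expanding the squares gives
\begin{align*}
\E_k\nm{A_ix_i^{k+1}-a_i^\circ}^2_\Sigma&=\nm{A_ix_i^k-a_i^\circ}^2_\Sigma+\tfrac2p\ip{\Sigma\Delta_i}{\hat a_i^k-a_i^\circ}-\tfrac1p\nm{\Delta_i}^2_\Sigma,\\
\E_k\nm{w^{k+1}-y^\circ}^2_{\Sigma^{-1}}&=\nm{y^k-y^\circ}^2_{\Sigma^{-1}}+\tfrac2p\textstyle\sum_i\ip{\Delta_i}{y^k-y^\circ}+\tfrac1p\sum_i\nm{\Delta_i}^2_\Sigma,\\
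\nm{y^k-y^\circ}^2_{\Sigma^{-1}}&=\nm{w^k-y^\circ}^2_{\Sigma^{-1}}+\tfrac2p\ip{q}{y^k-y^\circ}-\tfrac1{p^2}\nm q^2_\Sigma .
\end{align*}
Combining these identities and using \eqref{strong}, we find
\begin{equation}\label{innerdescent}
\E_kD_{k+1}=D_k-\frac2p\ip{e^k}{\hat z^k-z^\circ}-Q_k\ \le\ D_k-\frac2{p\lambda}\nm{\hat z^k-z^\circ}_N^2-Q_k .
\end{equation}
The triangle inequality gives $D_k\le4\nm{\hat z^k-z^\circ}_N^2+4pQ_k$. As $\lambda\ge1$, it follows that
\[
\E_kD_{k+1}\le\Big(1-\frac1{4p\lambda}\Big)D_k .
\]
Inequality \eqref{innerdescent} also shows that $Q_k\le D_k$, so that
\[
\nm{e^k}^2_{N^{-1}}\le(4+2p)\sum_i\nm{\Delta_i}^2_\Sigma+2\nm q^2_\Sigma\le6p^2D_k .
\]
The defect of the starting triple is $\bar r$, so \eqref{strong} gives $D_0\le2\nm{\bar z-z^\circ}_N^2\le2\lambda^2\nm{\bar r}^2_{N^{-1}}$. Changing norms, we obtain
\[
\E\nm{e^k}^2_{S^{-1}}\le12\,p^2\lambda^2\kappa\,\nu^2\exp\Big(-\frac k{4p\lambda}\Big).
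\]
By Markov's inequality, the test at $k=tp$ fails with probability at most $12\cdot32^2p^2\lambda^2\kappa\exp(-t/(4\lambda))$. Summing the minimum of this bound and $1$ over $t\ge0$ proves the lemma.
\end{proof}

\subsection{A three-point inequality}

Let $(\hat x,\hat y,\hat\eta)$ be the output of Algorithm~\ref{alg:inner}, and write
\[
\hat\nu=\nm{\hat r}_{S^{-1}},\qquad\rho=\nm{\bar z-z^*}_S .
\]
The following estimate pairs each displacement with the error in the opposite variable. It uses the convexity of the $G_i$, and not only the monotonicity \eqref{mono}.

\begin{lemma}[Crossed orthogonality]\label{lem:cross}
We have
\[
\max\Big\{\sum_{i=1}^p|\ip{d_i}{\bar y-y^*}|,\ \sum_{i=1}^p|\ip{d_y}{\bar a_i-a_i^*}|\Big\}\le3(\nu+\hat\nu)(\rho+\nm d_S).
\]
\end{lemma}

\begin{proof}
Fix $i$. Label the triples $(\bar x,\bar y,\bar\eta)$, $(\hat x,\hat y,\hat\eta)$ and $(x^*,y^*,0)$ by $0$, $1$ and $2$. For the triple with label $t$, let $\xi_t$, $\alpha_t$ and $\pi_t$ be the values of $x_i$, $A_ix_i$ and $\eta_i-y$. Since $A_i\T\pi_t\in\partial G_i(\xi_t)$, the Bregman distances
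\[
B_{tu}=G_i(\xi_u)-G_i(\xi_t)-\ip{\pi_t}{\alpha_u-\alpha_t}
\]
are nonnegative, and $B_{tu}+B_{ut}=\ip{\pi_t-\pi_u}{\alpha_t-\alpha_u}$. Let $\beta_i$ be the sum of the six distances. Direct expansion gives
\[
\ip{\pi_0-\pi_2}{\alpha_1-\alpha_0}=B_{21}-B_{20}-B_{01},\qquad
\ip{\pi_1-\pi_0}{\alpha_0-\alpha_2}=B_{12}-B_{10}-B_{02}.
\]
Both expressions are at most $\beta_i$ in absolute value. In the original notation,
\begin{equation}\label{two}
|\ip{\bar\eta_i-(\bar y-y^*)}{d_i}|\le\beta_i,\qquad|\ip{\hat\eta_i-\bar\eta_i-d_y}{\bar a_i-a_i^*}|\le\beta_i .
\end{equation}
By the identity in \eqref{mono},
\[
\sum_i\beta_i=\ip{\bar r}{\bar z-z^*}+\ip{\hat r}{\hat z-z^*}+\ip{\hat r-\bar r}{d}\le(\nu+\hat\nu)(\rho+2\nm d_S).
\]
The Cauchy--Schwarz inequality gives $\sum_i|\ip{\bar\eta_i}{d_i}|\le\nu\nm d_S$ and $\sum_i|\ip{\hat\eta_i-\bar\eta_i}{\bar a_i-a_i^*}|\le(\nu+\hat\nu)\rho$. Summing \eqref{two} over $i$ completes the proof.
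\end{proof}

\subsection{Main descent argument}

Define
\[
\theta=\max\{2,\rho/R\},\qquad\Phi=\nu R\,\theta^4,\qquad\gamma=\frac1{100m},
\]
and let a superscript $+$ denote values at the next restart. At $j=0$ we have $S=I$, so $\theta$ agrees with $\theta_0$.

\begin{lemma}[One restart]\label{lem:step}
\begin{enumerate}[(i)]
\item After a serious step, $\nu^+\le\frac{35}{32}\nu$, $\theta^+\le\theta$ and $\Phi^+\le\Phi/2$.
\item After a null step, $\nu^+\le\nu$, $\theta^+\le e^{\gamma/2}\theta$ and $\Phi^+\le e^{2\gamma}\Phi$. Moreover,
\[
\det U^+\det V^+\ge2\det U\det V,\qquad\tr(U^++V^+)\le\tr(U+V)+\gamma\,(R/\nu)^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
The equation $\sigma U\sigma=V$ gives $\sigma V^{-1}\sigma=U^{-1}$ and $\sigma^{-1}U^{-1}\sigma^{-1}=V^{-1}$. Therefore
\begin{equation}\label{key}
\nm{Hd}_{S^{-1}}=\omega .
\end{equation}
By the stopping test,
\begin{equation}\label{resid}
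\hat r=e-\lambda^{-1}Hd-\mu Sd,\qquad\nm e_{S^{-1}}\le\nu/32 .
\end{equation}
Inequality \eqref{mono} yields $0\le\ip{\hat r-\bar r}{d}\le\frac{33}{32}\nu\nm d_S-\mu\nm d_S^2$. Together with \eqref{key} and \eqref{resid}, this gives
\begin{equation}\label{bounds}
\nm d_S\le\frac{33\nu}{32\mu}=\frac{33}2R,\qquad\hat\nu\le\frac\omega\lambda+\frac{34}{32}\nu .
\end{equation}

(i) Here $\omega/\lambda\le\nu/32$, so $\nu^+=\hat\nu\le\frac{35}{32}\nu$. The vector $\zeta=e-\lambda^{-1}Hd$ satisfies $\nm\zeta_{S^{-1}}\le\nu/16=\mu R$, and \eqref{resid} can be written as
\[
\hat z-z^*+\mu^{-1}S^{-1}\hat r=\bar z-z^*+\mu^{-1}S^{-1}\zeta .
\]
Taking squared $S$-norms and using $\ip{\hat r}{\hat z-z^*}\ge0$, we get
\[
(\rho^+)^2+(\nu^+/\mu)^2\le(\rho+R)^2\le(\theta+1)^2R^2 .
\]
Since $R^+=2R$, it follows that
\[
\theta^+\le\max\{2,(\theta+1)/2\}\le\theta,\qquad\nu^+\le(\theta+1)\nu/16 .
\]
If $\theta\le3$, then $\nu^+\le\nu/4$. If $\theta>3$, then $\theta^+\le2\theta/3$, and $\frac{35}{32}(\frac23)^4<\frac14$. In both cases $\nu^+(\theta^+)^4\le\nu\theta^4/4$, that is, $\Phi^+\le\Phi/2$.

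(ii) The triple and $R$ are unchanged and $S^+\succeq S$, so $\nu^+\le\nu$. Here $\nu<32\,\omega/\lambda$, and \eqref{bounds} together with $\theta\ge2$ gives
\[
\nu+\hat\nu\le67\,\omega/\lambda,\qquad\rho+\nm d_S\le\tfrac{37}4\theta R .
\]
By Lemma~\ref{lem:cross},
\begin{align*}
(\rho^+)^2&=\rho^2+\frac1{\omega^2}\sum_i\Big(\ip{d_i}{\bar y-y^*}^2+\ip{d_y}{\bar a_i-a_i^*}^2\Big)\\
&\le\rho^2+18\Big(\frac{67\cdot37}{4\lambda}\Big)^2\theta^2R^2\ \le\ (1+\gamma)\,\theta^2R^2 .
\end{align*}
The last step holds because $18(67\cdot37/4)^2<7\cdot10^6$ and $\gamma\lambda^2=9\cdot10^6$. This proves the bounds on $\theta^+$ and $\Phi^+$.

Since $\det(I+K)\ge1+\tr K$ for $K\succeq0$,
\[
\frac{\det U^+\det V^+}{\det U\det V}\ge\Big(1+\frac{\sum_i\nm{d_i}^2_{U^{-1}}}{\omega^2}\Big)\Big(1+\frac{\nm{d_y}^2_{V^{-1}}}{\omega^2}\Big)\ge2 .
\]
Finally, the trace increases by $\nm d^2/\omega^2$. As $S\succeq I$, this is at most $\nm d_S^2/\omega^2\le(528/\lambda)^2(R/\nu)^2\le\gamma(R/\nu)^2$.
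\end{proof}

\section{Growth of the stepsize matrices}

It remains to show that null steps also make progress. For every restart $j$ with $\nu_j>0$, set
\[
X_j=C_0\,e^{2\gamma n_j}/\Phi_j .
\]

\begin{lemma}\label{lem:count}
We have $X_j\ge1$ and
\[
j\le20m\log X_j,\qquad\Gamma_j\le C_0X_j^{-1/2},\qquad\tr(U_j+V_j)\le3mX_j^7 .
\]
\end{lemma}

\begin{proof}
Initially $X_0=R_0/\nu_0\ge1$. By Lemma~\ref{lem:step}, the sequence $(X_j)$ is nondecreasing and at least doubles at each serious step, so $X_j\ge2^{s_j}$. The same lemma gives $\theta_j\le\theta_0e^{\gamma n_j/2}$, and $R_j=2^{s_j}R_0$. Hence
\[
\frac{R_j}{\nu_j}=\frac{R_j^2\theta_j^4}{\Phi_j}\le4^{s_j}X_j\le X_j^3 .
\]
Summing the trace increments over the null steps, we obtain
\begin{equation}\label{trace}
\tr(U_j+V_j)\le2m+\gamma n_jX_j^6 .
\end{equation}
On the other hand, $\det U_j\det V_j\ge2^{n_j}$. The inequality of arithmetic and geometric means, applied to the $2m$ eigenvalues of $U_j$ and $V_j$, gives
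\[
2^{n_j/(2m)}\le1+\frac{\gamma n_j}{2m}X_j^6\le e^{\gamma n_j/(2m)}X_j^6 .
\]
Since $\log2-\gamma>2/3$, it follows that
\[
n_j\le18m\log X_j .
\]
Adding $s_j\le\log X_j/\log2$ proves the first claim. The second follows from
\[
\Gamma_j\le e^{\gamma n_j/2}\Phi_j=C_0e^{5\gamma n_j/2}X_j^{-1}\le C_0X_j^{0.45-1}.
\]
The third follows from \eqref{trace} and $\gamma n_j\le0.18\log X_j\le X_j$.
\end{proof}

\begin{lemma}\label{lem:cond}
At restart $j$, the hypothesis of Lemma~\ref{lem:inner} holds with $\kappa=\lambda^2(3mX_j^7)^3$.
\end{lemma}

\begin{proof}
Let $K=3mX_j^7$, so that the eigenvalues of $U$ and $V$ lie in $[1,K]$. From $\sigma^2\preceq\sigma U\sigma=V\preceq K\sigma^2$ we see that those of $\sigma$ lie in $[K^{-1/2},K^{1/2}]$. By Lemma~\ref{lem:step} the ratio $\nu_j/R_j$ never increases, so $\mu\le1/16$. The eigenvalues of $\Sigma^{-1}=\sigma^{-1}+\lambda\mu U$ therefore lie in $[K^{-1/2},\lambda K]$, and those of $N$ in $[(\lambda K)^{-1},\lambda K]$. Thus $(\lambda K)^{-1}N\preceq S\preceq\lambda K^2N$.
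\end{proof}

\section{Application to an optimal transport problem}

Consider the service problem of \citet[Section~5]{bilenne}, in which $m$ classes of customers, with masses $b\in\R^m_{\ge0}$, are assigned to $p$ sites. Site $i$ has a capacity $u_i$, a cost vector $c_i\in\R^m_{\ge0}$, and a congestion cost $h_i$. The problem is
\begin{equation}\label{OT}\tag{OT}
\min_x\ \sum_{i=1}^p\big[\ip{c_i}{x_i}+h_i(x_i)\big]\quad\text{subject to}\quad\sum_{i=1}^px_i=b,\quad x_i\ge0,\quad\nm{x_i}_1\le u_i .
\end{equation}
We allow $h_i$ to be any nonnegative proper closed convex function. It may be zero, nonsmooth, or unbounded near capacity. This is an instance of \eqref{P} with $A_i=I$ and with the local constraints included in $G_i$.

Suppose that the optimal value $G^*$ is finite. It is then attained at some $\tilde x$, and $\nm{\tilde x}\le\nm b_1$, $\nm A=\sqrt p$ and $\inf G\ge0$. Theorem~\ref{thm:general} applies with any
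\[
M\ge\max\{2,\ \sqrt p,\ \nm b_1,\ G^*,\ 1/\varepsilon\}.
\]
After $O(m^{3/2}\log^2(mM))$ epochs in expectation, it returns a schedule that respects all capacities, costs at most $G^*+\varepsilon$, and satisfies $\frac12\nm{\sum_ix_i-b}^2\le\varepsilon$. The number of sites enters only through the logarithm, and no stepsize has to be fitted to the instance. The price is that each site solves a convex program in $\R^m$ with a dense quadratic term. We report no numerical experiments.

\appendix

\section{Proofs of Theorems~\ref{thm:main}, \ref{thm:general} and~\ref{thm:lower}}

\subsection{Strongly convex case}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Almost sure termination of each run follows from Lemma~\ref{lem:inner}.

(i) By \eqref{mono}, $\nm{\bar x^j-x^*}^2_\Upsilon\le\ip{\bar r^j}{\bar z^j-z^*}$. In the notation of the proof of Lemma~\ref{lem:cross}, the gap $L(\bar x^j,y^*)-G(x^*)$ is the sum over $i$ of $B_{20}$, while $\ip{\bar r^j}{\bar z^j-z^*}$ is the sum of $B_{20}+B_{02}$. Both errors are therefore at most
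\[
\ip{\bar r^j}{\bar z^j-z^*}\le\nu_j\rho_j\le\nu_jR_j\theta_j\le\theta_0\Gamma_j .
\]
If $\nu_j=0$, then $\Gamma_j=0$. Otherwise Lemma~\ref{lem:count} gives $\Gamma_j\le C_0X_j^{-1/2}\le C_0e^{-j/(40m)}$.

(ii) Whenever $\Gamma_j>\varepsilon$, Lemma~\ref{lem:count} gives $\log X_j<2\ell$ and $j<40m\ell$. So at most $40m\ell+1$ runs take place before $\Gamma_j\le\varepsilon$ first holds. By Lemmas~\ref{lem:inner} and~\ref{lem:cond}, the expected cost of each of them, conditional on the past, is $O(\sqrt m\,(\ell+\log(mp)))$ epochs. Summing over the runs proves the claim.
\end{proof}

\subsection{Convex case}

\begin{proof}[Proof of Theorem~\ref{thm:general}]
Let $x^\delta$ minimize $G+\frac\delta2\nm\cdot^2+\frac1\delta f$. Problem \eqref{reg} satisfies Assumption~\ref{ass} with $\Upsilon=\delta I$, solution $(x^\delta,v^\delta)$ where $v^\delta=Ax^\delta-b$, and multiplier $y^*=v^\delta/\delta$. Comparison with $\tilde x$ gives
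\begin{equation}\label{compare}
G(x^\delta)+\frac\delta2\nm{x^\delta}^2+\frac1\delta\big(f(x^\delta)-\min f\big)\le G(\tilde x)+\frac\delta2M^2\le G(\tilde x)+\frac1{4M}.
\end{equation}
Since $G(\tilde x)-G(x^\delta)\le M$, we deduce that
\[
f(x^\delta)-\min f\le2M^{-3}\le\frac1{2M},\qquad\nm{x^\delta}\le M^{7/2},\qquad\nm{v^\delta}\le M^5,\qquad\nm{y^*}\le M^9 .
\]
The starting point has $v=0$, and its $x$-part minimizes $G+\frac\delta2\nm\cdot^2$. The same comparison shows that its norm is at most $M^{7/2}$. Hence $R_0\le M^5$, $\theta_0\le M^{10}$ and $C_0\le M^{50}$. The bound on the number of epochs follows from Theorem~\ref{thm:main}(ii) with $\varepsilon=M^{-40}$.

At termination $\theta_0\Gamma_j\le M^{-30}$, so Theorem~\ref{thm:main}(i) gives $\nm{x-x^\delta}\le M^{-13}$. The Lagrangian gap of \eqref{reg} is the sum of two nonnegative terms, one in $x$ and one in $v$. The term in $x$ is thus at most $M^{-30}$:
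\[
G(x)+\frac\delta2\nm x^2+\ip{y^*}{A(x-x^\delta)}\le G(x^\delta)+\frac\delta2\nm{x^\delta}^2+M^{-30}.
\]
With \eqref{compare} and $\nm{A(x-x^\delta)}\le M^{-12}$, this yields
\begin{align*}
G(x)&\le G(\tilde x)+\frac1{4M}+M^{-3}+M^{-30}\le G(\tilde x)+\frac1M,\\
f(x)&\le f(x^\delta)+M^5M^{-12}+\tfrac12M^{-24}\le\min f+\frac1M .\qedhere
\end{align*}
\end{proof}

\subsection{Prescribed stepsizes}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
For $\alpha\in[0,1]$, let $c_\alpha=(1,\alpha)$. Define $g_\alpha(x)=t^2/2$ if $x=tc_\alpha$, and $g_\alpha(x)=+\infty$ elsewhere on $\R^2$. The function $g_\alpha-\frac14\nm\cdot^2$ is convex. Put $q=4k+2$, $h=1/(8q)$ and $b=(0,h^2)$. The family consists of the $q^2$ instances
\[
G_1=g_\alpha,\quad G_2=g_\beta,\qquad\alpha=\frac iq,\quad\beta=\frac{i'}q+h,\qquad i,i'\in\{0,\dots,q-1\}.
\]
The only feasible point is $x^*=(-tc_\alpha,tc_\beta)$ with $t=h^2/(\beta-\alpha)$, and $|t|\le h$ because $|\beta-\alpha|\ge h$. The multiplier solves $\ip{c_\alpha}{y^*}=t$ and $\ip{c_\beta}{y^*}=-t$. Its second entry is $-2h^2/(\beta-\alpha)^2$, so $\nm{y^*}\le3$. Clearly $\nm{x^*}\le1$.

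Fix the random choices of the method. We have
\[
\prox^M_{g_\alpha}(v)=\frac{c_\alpha c_\alpha\T M}{1+c_\alpha\T Mc_\alpha}\,v ,
\]
where numerator and denominator are polynomials in $\alpha$ of degree at most two. An evaluation for the second agent is a multiplication by a matrix that depends on $\beta$ only. By induction on the evaluations, the first entry of the output has the form
\[
\frac1{D(\alpha)}\sum_{l=0}^{2k}\alpha^l\varphi_l(\beta)
\]
for some positive function $D$ and some functions $\varphi_l$. Divide this entry by $-h$, and arrange its values over the family in a $q\times q$ matrix $\hat Z$. The rank of $\hat Z$ is at most $2k+1=q/2$. Therefore $\nm{I-\hat Z}_F\ge\sqrt{q/2}$, where $\nm\cdot_F$ is the Frobenius norm.

The corresponding matrix for $x^*$ has entries $Z_{ii'}=t/h=1/(8(i'-i)+1)$. Its diagonal entries equal $1$, and
\[
\nm{Z-I}_F^2\le2q\sum_{l\ge1}\frac1{49l^2}\le0.07\,q .
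\]
Hence $\nm{Z-\hat Z}_F^2\ge(\sqrt{0.5}-\sqrt{0.07})^2q\ge0.19\,q$. The average of $\nm{x-x^*}^2$ over the family is thus at least $0.19\,h^2/q\ge1/(400q^3)$. This holds for every realization of the random choices, so it holds in expectation, and some instance does at least as badly as the average.
\end{proof}

\end{document}
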